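# Kolmogorov's bound from $n$ failures: the exponents $8/3$ and $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical distribution function of $n$ independent lifetimes misses their continuous distribution function by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. We ask what becomes of the exponent 2 when $n$ counts observed failures instead of items, and the experimenter may intervene at stopping times. It becomes $8/3$ if items may be withdrawn, and $e$ if they may also be repaired or entered at any age. More precisely, let $\lambda=\varepsilon\sqrt n$. For large $n$ and $1\le\lambda\le n^{1/22}$, the minimax error probability over all adaptive experiments and all estimators has the exact order
$$\lambda^{2/3}e^{-8\lambda^2/3}\qquad\text{and}\qquad \lambda\, e^{-e\lambda^2},$$
respectively. Both exponents are best possible throughout the moderate deviation range $\varepsilon\to0$, $\lambda\to\infty$.

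*Key words:* empirical distribution; life test; stopping time; moderate deviations; minimax design.

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be independent lifetimes with a continuous distribution function $F$ on $[0,1]$, where $F(t)<1$ for $t<1$. Let $F_n$ be their empirical distribution function. Write $S=1-F$ and $\Lambda=-\log S$, and let $\|\cdot\|$ be the uniform norm. The sharp form of Kolmogorov's exponential bound is
$$\mathsf P\big(\|F_n-F\|>\varepsilon\big)\le 2e^{-2n\varepsilon^2}.\tag{1.1}$$
It is due to Dvoretzky, Kiefer and Wolfowitz [7] and Massart [12]; see also Reeve [14]. By [7], $F_n$ is asymptotically minimax, so the exponent 2 cannot be raised by changing the estimator.

Liptser [11] treats $nF_n$ as a counting process with compensator $\int n(1-F_n)\,d\Lambda$. He obtains an exponential bound by stopping an exponential martingale, and recovers the exponent 2 from a variational problem for moderate deviations. In his argument $n$ has two meanings: the number of items and the number of jumps. Moreover, his extremal path reaches the boundary at the median, when half of the jumps are still to come. This suggests a question. *If only the jumps are paid for, and the number of items at risk may be changed at stopping times, what is the best Kolmogorov bound?* Failures are the natural cost when the test destroys only the items that fail.

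Here is the model. In a *trial*, finitely many independent items are run together until the first failure, or until a preassigned time has passed. An item of age $a$ survives to age $t$ with probability $S(t)/S(a)$. An *experiment* is an a.s. finite sequence of trials, each chosen measurably from the earlier results and an independent random variable. It must stop no later than the $n$-th failure. We consider two classes of experiments.

* In the class $\mathcal W$, every item is new when it is first tested. Survivors may be withdrawn, and may be put back later. This class contains complete samples and progressive censoring.
* In the class $\mathcal A$, items of any age may be supplied. In particular, a failed item may be *minimally repaired*, that is, replaced by one of the same age.

For either class put
$$\mathscr R_n(\varepsilon)=\inf\ \sup_F\ \mathsf P_F\big(\|\widehat F-F\|>\varepsilon\big).$$
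The infimum is over all experiments of the class and all estimators $\widehat F$ with càdlàg paths. The constants attached to the two classes are as follows.

| class | $\kappa$ | $\varrho$ | $s_*$ |
|---|---|---|---|
| $\mathcal W$ | $8/3$ | $2/3$ | $1/2$ |
| $\mathcal A$ | $e$ | $1$ | $e^{-1/2}$ |

Our first result concerns two simple experiments.

* For $\mathcal W$, with $n$ divisible by 3, put $4n/3$ items on test and let half of them fail.
* For $\mathcal A$, with $n$ even, put $n$ items on test and repair the first $n/2$ failures.

In both cases, withdraw one survivor at each subsequent failure. For every $\varepsilon>0$ we give an estimator with
$$\mathsf P_F\big(\|\widehat F-F\|>\varepsilon\big)\le 3n\,(1+\kappa n\varepsilon^2)\,e^{-\kappa n\varepsilon^2}\quad\text{for all }F.\tag{1.2}$$

The main result shows that $\kappa$ is optimal and identifies the prefactor. There are absolute constants $C$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\lambda=\varepsilon\sqrt n\ge1$,
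$$\big|\log\mathscr R_n(\varepsilon)+\kappa\lambda^2-\varrho\log\lambda\big|\le C\big(1+\varepsilon^{1/5}\lambda^2\big).\tag{1.3}$$
Consequently, for any $\alpha\in(0,\frac12)$ and $\varepsilon>0$,
$$\lim_{n\to\infty}\frac1{n^{1-2\alpha}}\log\mathscr R_n(\varepsilon n^{-\alpha})=-\kappa\varepsilon^2,$$
where [11] has $-2\varepsilon^2$. Thus a quarter of the failures in a complete sample can be avoided by withdrawals with no loss in this exponent, and no larger fraction can.

It also follows from (1.3) that $\mathscr R_n(\lambda/\sqrt n)\asymp\lambda^\varrho e^{-\kappa\lambda^2}$ for $1\le\lambda\le n^{1/22}$ and large $n$. So, in contrast with (1.1), no bound with the optimal exponent can have a constant prefactor. We do not determine the optimal exponent for fixed $\varepsilon$, and we do not optimize the constants in (1.2) and (1.3).

The values of $\kappa$ have the following explanation. If about $ny(u)$ items are at risk when $\Lambda=u$, then there are about $n\int y$ failures, and the Kaplan–Meier estimator has variance about $n^{-1}e^{-2u}\int_0^u dr/y(r)$. One wants to minimize the largest variance subject to $\int y=1$. In the class $\mathcal W$, the function $ye^u$ must also be nonincreasing. The solutions are
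$$y_*(u)=\min\big(\tfrac43e^{-u},\kappa e^{-2u}\big)\ \text{ for }\mathcal W,\qquad y_*(u)=\min\big(1,\kappa e^{-2u}\big)\ \text{ for }\mathcal A.\tag{1.4}$$

Earlier work on uniform estimation takes the censoring as given. For the Kaplan–Meier estimator, Wellner [16] proves asymptotic minimaxity, Bitouzé, Laurent and Massart [4] an exponential bound, and Gao and Zhao [8] moderate deviations. Functional limit theorems under progressive censoring and under repair are in [5] and [9]. Progressive schemes have been optimized for parametric models [2] and for intervals for a quantile [3]. We know of no earlier optimization of the exponent in (1.1) over experiments.

Several of our tools are borrowed. The bands in Section 3 are likelihood bands in the manner of Owen [13]. The grid of martingales in Section 4.1 goes back to Darling and Robbins [6]. The lower bound combines the usual Bayesian use of Anderson's inequality [1] with a dual measure, as in the theory of optimal design [10].

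Section 2 collects the required facts from stochastic calculus. The bound (1.2) is proved in Section 3, and (1.3) in Section 4. Two Gaussian estimates are deferred to the Appendix. Throughout, $C$ and $c$ denote positive absolute constants, and $\phi(r)=r-1-\log r$.

## 2. Stochastic calculus for life tests

### 2.1. The counting process of failures

For an arbitrary experiment, let $Z(t)$ be the total number of items that were on test at age $t$. Let $D$ be the counting measure of the ages at failure, and put $z(t)=\mathsf EZ(t)$.

**Lemma 2.1.**

(i) $\mathsf ED(dt)=z(t)\,d\Lambda(t)$.

(ii) *In the class $\mathcal W$, if $F$ is strictly increasing, then $\mathsf ED(dt)=q(t)\,dF(t)$ with $q$ nonincreasing on $(0,1)$.*

(iii) *If $d\Lambda=\beta\,d\Lambda_0$ with $\beta$ positive and bounded, then the likelihood ratio of $\Lambda$ to $\Lambda_0$ is $\exp\big(\int\log\beta\,dD-\int(\beta-1)Z\,d\Lambda_0\big)$.*

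*Proof.* Given the earlier trials, the failure of an item in the current trial has compensator $d\Lambda$ along the ages that it traverses. Summing over items and trials gives (i). Multiplying the conditional likelihood ratios of the trials gives (iii), because the rule for choosing a trial does not involve $F$.

In the class $\mathcal W$, $Z(t)$ is the number of items whose final age is at least $t$. So $z$ is nonincreasing, and $z(t)\Lambda(t)\le n$ by (i). Moreover, $Z(t)+D([0,t))$ counts all items except those finally withdrawn before age $t$. Hence $z(t)+\int_0^tz\,d\Lambda$ is nonincreasing. For $q=ze^\Lambda$ this gives $dq=e^\Lambda(dz+z\,d\Lambda)\le0$. ∎

### 2.2. Plans and their exponential martingales

A *plan* is a deterministic sequence of positive integers $Y_1\ge\dots\ge Y_K$, $K\le n$. Its $k$-th trial runs $Y_k$ items of age $T_{k-1}$ until the first failure, which occurs at age $T_k$; here $T_0=0$. A plan needs only withdrawals and minimal repairs. It belongs to $\mathcal W$ if $Y_{k+1}\le Y_k-1$ for all $k$.

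The variables $Y_k[\Lambda(T_k)-\Lambda(T_{k-1})]$ are independent and standard exponential. The counting process $\mathbf I_t=\#\{k\ge1:T_k\le t\}$ has compensator $\mathbf A$ with $d\mathbf A=Y_k\,d\Lambda$ on $(T_{k-1},T_k]$. The Kaplan–Meier estimator of $S$ is
$$\widehat S(t)=\widehat S_{\mathbf I_t},\qquad \widehat S_k=\prod_{i\le k}(1-1/Y_i).$$

**Lemma 2.2.** *Let $|\theta|\ge1$ and $x>0$. With probability at least $1-e^{-x}$, for all $k$ with $|\theta|\le Y_k/2$ and all $t\in(T_{k-1},T_k]$,*
$$\theta\log\frac{S(t)}{\widehat S(t)}\le x+\frac{\theta^2}2\Big(1+\frac{2|\theta|}{Y_k}+\frac2{|\theta|}\Big)\sum_{i\le \mathbf I_t}Y_i^{-2}.$$

*Proof.* Consider $\mathfrak z_t=S(t)^\theta\prod_{i\le\mathbf I_t}(1+\theta/Y_i)$, stopped at the end of the last trial with $|\theta|\le Y_k/2$. It is the stochastic exponential of $\int(\theta/Y)\,d(\mathbf I-\mathbf A)$, and hence a positive local martingale. Stopping it at the level $e^x$ gives $\mathsf P(\sup\mathfrak z>e^x)\le e^{-x}$. It remains to use, with $w=1/Y_i$ and $|\theta|w\le\frac12$,
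$$\log(1+\theta w)+\theta\log(1-w)\ge-\tfrac12\theta^2w^2-|\theta w|^3-|\theta|w^2.\qquad∎$$

## 3. The Kolmogorov bound

The two experiments described before (1.2) are the plans
$$Y_k=\min\big(\tfrac43n-k+1,\ 2(n-k+1)\big)\ \text{ for }\mathcal W,\qquad Y_k=\min\big(n,\ 2(n-k+1)\big)\ \text{ for }\mathcal A,$$
where $1\le k\le n$.

**Theorem 3.1.** *Let $n$ be divisible by 3 for $\mathcal W$ and by 2 for $\mathcal A$. For every $\varepsilon>0$, these plans admit an estimator satisfying (1.2).*

*Proof.* Put $x=\kappa n\varepsilon^2$. Let $H=2n/3$ for $\mathcal W$ and $H=n/2$ for $\mathcal A$, and let $M=n-H$. Write $\operatorname{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. For $0\le k\le H$ define
$$J_k(s)=\tfrac43n\operatorname{kl}\Big(\frac{3k}{4n},1-s\Big)\ \text{ for }\mathcal W,\qquad J_k(s)=k\,\phi\Big(\frac nk\log\frac1s\Big)\ \text{ for }\mathcal A,$$
with $J_0(s)=n\log(1/s)$ in the second case. Define the nonempty sets
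$$\mathcal B_k=\{s\in[0,1]:J_k(s)\le x\},\qquad 0\le k<H,$$
$$\mathcal B_{H+j}=\big\{ab:\ a,b\in[0,1],\ J_H(a)+M\operatorname{kl}(j/M,1-b^2)\le x\big\},\qquad0\le j\le M.$$
Let $1-\widehat F(t)$ be the midpoint of the convex hull of $\mathcal B_{\mathbf I_t}$. We show that $S(t)\in\mathcal B_{\mathbf I_t}$ for all $t$ with the required probability, and that every $\mathcal B_k$ has diameter at most $2\varepsilon$.

*Coverage.* Up to $T_{H+1}$, the number of failures by the age at which $S=s$ is a binomial count for $\mathcal W$ and a Poisson count for $\mathcal A$. Its Chernoff exponent at the value $k$ is $J_k(s)$. The function $J_k$ decreases to zero and then increases. Applying the upper tail bound to $T_k$ and the lower tail bound to $T_{k+1}$, we obtain
$$\mathsf P\Big(\sup_{T_k\le t<T_{k+1}}J_k(S(t))>x'\Big)\le2e^{-x'},\qquad 0\le k\le H,\ x'>0.$$

After $T_H$ the numbers at risk are $2M,2M-2,\dots,2$. So the variables $U_j=1-[S(T_{H+j})/S(T_H)]^2$, $1\le j\le M$, are uniform order statistics, independent of $T_H$. With $U_0=0$ and $U_{M+1}=1$, the same Chernoff argument shows that
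$$\Xi=\max_{0\le j\le M}\ \sup_{U_j\le u\le U_{j+1}}M\operatorname{kl}(j/M,u)$$
satisfies $\mathsf P(\Xi>x')\le2Me^{-x'}$. Hence $J_H(S(T_H))+\Xi$ is stochastically dominated by $\log(4M)$ plus the sum of two independent standard exponential variables.

For $t\ge T_H$ take $a=S(T_H)$ and $b=S(t)/S(T_H)$ in the definition of $\mathcal B_{H+j}$. We find that coverage fails with probability at most
$$2He^{-x}+4M(1+x)e^{-x}\le3n(1+x)e^{-x}.$$

*Diameter for $k<H$.* We claim that, for all $k\le H$,
$$(s_+-s_-)^2\le\frac2{\kappa n}\big[J_k(s_+)+J_k(s_-)\big].\tag{3.1}$$
For $\mathcal W$ this follows from Pinsker's inequality. For $\mathcal A$ write $s_\pm=e^{-r_\pm^2/n}$ with $r_\pm\ge0$. Then
$$J_k(s_+)+J_k(s_-)=(r_+-r_-)^2+2k\,\phi(r_+r_-/k)\ge(r_+-r_-)^2,$$
and the final inequality also holds for $k=0$. Since $r\mapsto e^{-r^2/n}$ has Lipschitz constant $\sqrt{2/(en)}$, we obtain (3.1). Thus the diameter of $\mathcal B_k$ is at most $2\varepsilon$ for $k<H$.

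*Diameter for $k=H+j$.* Take two points $a_\pm b_\pm$ of $\mathcal B_k$. Write $b_\pm=\sin\psi_\pm$ with $\psi_\pm\in[0,\pi/2]$, and put $y=-\log\cos(\psi_+-\psi_-)$. By Jensen's inequality, $\sum_\pm\operatorname{kl}(j/M,1-b_\pm^2)\ge2y$. Also
$$(a_+b_+-a_-b_-)^2\le|a_+e^{i\psi_+}-a_-e^{i\psi_-}|^2=(a_+-a_-)^2+2a_+a_-(1-e^{-y}).$$
In both classes $4M/(\kappa n)=2s_*^2$. So, with $P=a_+a_-/s_*^2$, it suffices to prove
$$(a_+-a_-)^2+2s_*^2\big[P(1-e^{-y})-y\big]\le\frac2{\kappa n}\big[J_H(a_+)+J_H(a_-)\big].\tag{3.2}$$
If $P\le1$, the bracket on the left is nonpositive and (3.1) applies. Let $P>1$. The bracket is then at most $\phi(P)$, and we replace it by $\phi(P)$.

For $\mathcal W$ write $a_\pm=(1+u_\pm)/2$. The right side of (3.2) minus the left side equals $\frac12[f(u_+)+f(u_-)]$, where $f(u)=-\log(1-u)-u-u^2/2$. The function $f$ is increasing, and $f(u)+f(-u)\ge0$. Since $P>1$ forces $u_++u_->0$, (3.2) follows.

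For $\mathcal A$ write $a_\pm=e^{-\mu(1\pm d)/2}$ with $|d|<1$. Then $P=e^{1-\mu}$, so $\mu<1$, and (3.2) reads
$$e^{1-\mu}(\cosh\mu d-1)+\phi(e^{1-\mu})\le-\tfrac12\log(1-d^2)+\phi(\mu).$$
The first term on the left is at most $\mu e^{1-\mu}(\cosh d-1)\le\cosh d-1\le-\frac12\log(1-d^2)$. Comparing power series in $1-\mu$ gives $\phi(e^{1-\mu})\le\phi(\mu)$. ∎

## 4. The proof of (1.3)

**Theorem 4.1.** *In each of the classes $\mathcal W$ and $\mathcal A$, for $\varepsilon\le\varepsilon_0$ and $\lambda=\varepsilon\sqrt n\ge1$,*
$$c\,\lambda^\varrho\exp\big(-\kappa\lambda^2-C\varepsilon^{1/5}\lambda^2\big)\le\mathscr R_n(\varepsilon)\le C\lambda^\varrho\exp\big(-\kappa\lambda^2+C\varepsilon\lambda^2\big).$$
*The upper bound is achieved by a plan, depending on $n$ and $\varepsilon$, with the Kaplan–Meier estimator.*

### 4.1. The upper bound

We may assume that $\lambda$ exceeds a large constant, since otherwise the bound is trivial.

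*The plan.* For $\mathcal W$ put
$$\Delta=\frac{\log\lambda}{\kappa\lambda^2},\qquad s_1=\frac{1-\sqrt\Delta}2,\qquad g_0(s)=\frac\kappa2(1-\Delta)s\quad\text{for }s\in[s_1,1].$$
For $\mathcal A$ put $\Delta=0$, $s_1=e^{-1/2}$ and $g_0=1$ on $[s_1,1]$. In both cases put $g_0(s)=\kappa s^2$ for $s<s_1$. Then $s_1\ge\frac14$, and direct integration gives
$$\int_0^1\frac{g_0(s)}s\,ds\le1-\frac\Delta3,\qquad\int_{s_1}^1\frac{ds}{s\,g_0(s)}=\frac1{2\kappa s_1^2}.\tag{4.1}$$
Let
$$L=2000,\qquad\eta=\lambda^{-2}+L\varepsilon,\qquad g(s)=g_0(s)+2L\eta s,\qquad N=n\big(1+\Delta/3-(2L+1)\eta\big).$$
For large $\lambda$ and small $\varepsilon_0$, the number $L\eta$ is small and $n/2\le N\le2n$. Define recursively
$$Y_k=\lfloor Ng(\widehat S_{k-1})\rfloor,$$
and stop at the first $K$ with $\widehat S_K\le\varepsilon$. Since $Ng(\varepsilon)\ge2$, we have $Y_k\ge2$ and $\widehat S_K\ge\varepsilon/2$.

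The function $g$ is nondecreasing, so the $Y_k$ are nonincreasing. For $\mathcal W$, even $g(s)/s$ is nondecreasing. Hence
$$Ng(\widehat S_k)\le(1-1/Y_k)\,Ng(\widehat S_{k-1})<(1-1/Y_k)(Y_k+1)<Y_k,$$
and the plan belongs to $\mathcal W$.

To count the failures, observe that
$$\int_{\widehat S_k}^{\widehat S_{k-1}}\frac{Ng(s)}s\,ds\ge\frac{Ng(\widehat S_k)}{Y_k}\ge\frac{g(\widehat S_k)}{g(\widehat S_{k-1})}\ge1+\log\frac{g(\widehat S_k)}{g(\widehat S_{k-1})}.$$
Summing over $k$ and using (4.1), we get
$$K\le N(1-\Delta/3+2L\eta)+\log(2/\varepsilon^2)\le n(1-\eta/2)+\log(2/\varepsilon^2)\le n,$$
because $n\eta\ge1/\varepsilon$.

*The variance.* Put $V(s)=\int_s^1dr/(rg(r))$. We have $V(\widehat S_i)-V(\widehat S_{i-1})\ge N/(Y_i(Y_i+1))$. So, for $t\in(T_{k-1},T_k]$,
$$\sum_{i\le\mathbf I_t}Y_i^{-2}\le(1+1/Y_k)\,V(\widehat S(t))/N.\tag{4.2}$$
Furthermore,
$$V(s)\le\frac1{s(2\kappa s+L\eta)},\qquad s\le s_1.\tag{4.3}$$
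At $s=s_1$ this follows from (4.1), since $g\ge(1+2L\eta/\kappa)g_0$ on $[s_1,1]$ and $s_1\ge\frac14$. For $s<s_1$ it follows from
$$-V'(s)\le\frac1{s^2(\kappa s+L\eta)}\le\frac{4\kappa s+L\eta}{s^2(2\kappa s+L\eta)^2},$$
where the last expression is minus the derivative of the right side of (4.3).

*The martingale estimate.* As $\widehat S_K\le\varepsilon$, an error exceeding $\varepsilon$ after $T_K$ implies such an error at $T_K$. So suppose that $|S(t)-s|>\varepsilon$, where $t\in(T_{k-1},T_k]$, $k\le K$ and $s=\widehat S(t)\ge\varepsilon/2$. Then $|\log(S(t)/s)|>\varepsilon/(s+\varepsilon)$.

For $\vartheta>0$ put $\theta=\pm N\varepsilon\vartheta$ and
$$\omega=\frac{\varepsilon\vartheta}{g(s)}+\frac\varepsilon\vartheta.$$
Since $Y_k\ge Ng(s)/2$ and $N\varepsilon^2\ge\frac12$, we have $|\theta|/Y_k+1/|\theta|\le2\omega$. Assume that $\omega\le\frac14$. By (4.2), the inequality of Lemma 2.2 then fails for one of the two signs of $\theta$, provided that $x\le N\varepsilon^2\mathcal E$, where
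$$\mathcal E=\frac\vartheta{s+\varepsilon}-\frac{\vartheta^2}2(1+8\omega)V(s).$$
We choose $\vartheta$ from a finite set, according to the value of $s$.

(a) *$s\ge s_1$.* Take $\vartheta=\kappa(1-\Delta)$ for $\mathcal W$ and $\vartheta=2\sqrt e$ for $\mathcal A$. With $V_0(s)=\int_s^1dr/(rg_0(r))$, the quantity $\vartheta/s-\vartheta^2V_0(s)/2$ equals $\kappa(1-\Delta)$ for $\mathcal W$. For $\mathcal A$ it equals $2\sqrt e/s+2e\log s\ge e$. Since $V\le V_0\le C$ and $\omega\le C\varepsilon$, we get $\mathcal E\ge\kappa(1-\Delta)-C\varepsilon$.

(b) *$\eta\le s<s_1$.* Let $\sigma_j=\eta e^{j/\lambda}$. Choose $j\ge0$ with $\sigma_j\le s<\sigma_{j+1}$, and take $\vartheta=2\kappa\sigma_j$. Then $\varsigma=\sigma_j/s$ lies in $[1-1/\lambda,1]$, and $\omega\le3\varepsilon/s$. By (4.3),
$$\frac{\mathcal E}\kappa\ge2\varsigma-\frac{2\varepsilon}s-\varsigma^2\Big(1-\frac\eta{7s}\Big)-\frac{24\varepsilon}s\ge1-\lambda^{-2}+\frac\eta{50s}.$$
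Since $\lambda^2\eta\ge1$, this gives $N\varepsilon^2\mathcal E\ge\kappa N\varepsilon^2-C+c/\sigma_j$. Note that $\sum_{\sigma_j\le1}e^{-c/\sigma_j}\le C\sum_{\sigma_j\le1}\sigma_j\le C\lambda$.

(c) *$s<\eta$.* Take $\vartheta=2\kappa\eta$. Then $\omega\le7/L$, and (4.3) and $s+\varepsilon\le3s$ give
$$\frac{\mathcal E}\kappa\ge\frac{2\eta}{s+\varepsilon}-\frac{4\kappa\eta}{Ls}\ge\frac\eta{s+\varepsilon}\Big(2-\frac{12\kappa}L\Big)\ge1.$$

Summing the bounds of Lemma 2.2 over these values of $\theta$, we obtain
$$\mathsf P\big(\|\widehat S-S\|>\varepsilon\big)\le Ce^{-\kappa N\varepsilon^2}\big(\lambda+e^{\kappa N\varepsilon^2\Delta+C\varepsilon\lambda^2}\big).$$
Finally, $\kappa N\varepsilon^2\Delta\le\log\lambda+C$, and
$$\kappa N\varepsilon^2\ge\kappa\lambda^2+(1-\varrho)\log\lambda-C(1+\varepsilon\lambda^2).$$
The upper bound follows. ∎

### 4.2. The lower bound

Fix an experiment and an estimator. In this subsection age is measured on the scale $u=-\log(1-t)\in[0,\infty)$. Put
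$$h=\varepsilon^{1/5},\qquad m=\lceil h^{-1}\log(1/h)\rceil,\qquad U=mh,\qquad\nu=h^3n,\qquad I_j=((j-1)h,jh].$$
For small $\varepsilon_0$ we have $m\le h^{-2}$ and $U\le1/h$. Also $n\ge h^{-10}$.

*Step 1: a conjugate prior.* Let the hazard rate be $\beta_j$ on $I_j$, $j\le m$, and 1 after $U$. Take the $\beta_j$ independent and gamma distributed with shape $\nu$ and mean 1. It suffices to bound the Bayes error probability from below.

By Lemma 2.1(iii), given the data the $\beta_j$ are independent gamma variables with shapes $a_j=\nu+D(I_j)$. Denote their posterior means by $\mu_j$. We have $\mathsf E(\mu_j-1)^2\le\mathsf E(\beta_j-1)^2=1/\nu$, and $m/(\nu h^4)\le h$. So each of the events
$$\mathcal G=\{\max_j|\mu_j-1|\le h^2\},\qquad\mathcal G'=\{\max_j|\beta_j-1|\le h^2\}$$
has probability at least $1-h$.

*Step 2: reduction to a Gaussian problem.* Condition on data in $\mathcal G$. Let $\zeta_j$ be the variable associated with $\beta_j/\mu_j$ in Lemma A.1, and put
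$$G_j=h\sum_{i\le j}\mu_i\zeta_i/\sqrt{a_i}.$$
On the ball $\mathcal K=\{|\zeta|^2\le100m\lambda^2\}$ we have
$$\sum_i\frac{|\zeta_i|}{\sqrt{a_i}}\le\frac{10m\lambda}{\sqrt\nu}\le10h^{3/2},\qquad\frac{h|\zeta|^2}\nu\le100h\varepsilon.$$
By Lemma A.1, the following therefore hold on $\mathcal K$.

* The posterior density of $\zeta$ is at least half the standard Gaussian density.
* $|\Lambda(jh)-h\sum_{i\le j}\mu_i-G_j|\le100h\varepsilon$.
* $|\Lambda(jh)-jh|\le2h$.

The numbers $w\in[jh-2h,jh+2h]$ with $|1-e^{-w}-\widehat F(jh)|\le\varepsilon$ form an interval of length at most $2\varepsilon e^{jh+2h}$. Hence there are numbers $\gamma_j$, determined by the data, such that on $\mathcal K$
$$\|\widehat F-F\|\le\varepsilon\quad\Longrightarrow\quad|G_j-\gamma_j|\le be^{jh}\ \text{ for all }j\le m,\qquad b=(1+Ch)\varepsilon.$$

Let $p$ be the probability that $|G_j|>be^{jh}$ for some $j$, computed with $\zeta$ standard Gaussian. Anderson's inequality [1] says that shifting a symmetric convex set cannot increase its centered Gaussian measure. Also, the Gaussian measure of $\mathcal K^c$ is at most $2^{m/2}e^{-25m\lambda^2}$. Therefore
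$$\mathsf P\big(\|\widehat F-F\|>\varepsilon\big)\ge\tfrac12\big(\mathsf E[I_{\mathcal G}\,p]-e^{-24m\lambda^2}\big).\tag{4.4}$$

For $u\in I_j$ put $y(u)=a_j/(nh)$ and $\ell(u)=b^2e^{2jh}/(2\operatorname{Var}G_j)$, where the variance is again Gaussian. On $\mathcal G$,
$$\ell(u)\le(1+Ch)\lambda^2\,\frac{e^{2u}}{2v(u)},\qquad v(u)=\int_0^u\frac{dr}{y(r)}.\tag{4.5}$$

*Step 3: the dual measure.* Put $u_*=\log(1/s_*)$. Let $\pi_1$ be the probability measure on $[u_*,U]$ with density proportional to $e^{-2u}$. Let $\pi_0$ be uniform on $[u_*,u_*+1/\lambda]$, and set $\pi=\varrho\pi_1+(1-\varrho)\pi_0$. We shall prove that
$$\mathsf E\Big[I_{\mathcal G}\int\ell\,d\pi\Big]\le\kappa\lambda^2+C(1+h\lambda^2).\tag{4.6}$$

For any positive function $f$, the Cauchy–Schwarz inequality gives
$$\frac1{v(u)}\le\Big(\int_0^uf\Big)^{-2}\int_0^uf^2y.\tag{4.7}$$
First take $f=1/y_*$, with $y_*$ from (1.4). For $u\ge u_*$ we have $\int_0^uf=e^{2u}/(2\kappa)$. Fubini's theorem yields
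$$\int\frac{e^{2u}}{2v(u)}\,\pi_1(du)\le(1+Ch)\int_0^Uw_1y,\qquad w_1(r)=e^{2u_*}\frac{y_*(r\vee u_*)^2}{y_*(r)^2}.$$
For $\mathcal A$ we have $\pi=\pi_1$ and $w_1\equiv\kappa$. Since $\int_0^Uy\le(m\nu+n)/n\le1+h$, this proves (4.6) for that class.

For $\mathcal W$ we have $w_1(r)=\min(e^{2r},4)$. Next take $f(r)=e^r$ in (4.7). This gives
$$\int\frac{e^{2u}}{2v(u)}\,\pi_0(du)\le\int_0^Uw_0y,\qquad w_0(r)=e^{2r}\int_{u\ge r}\frac{e^{2u}}{2(e^u-1)^2}\,\pi_0(du).$$
On the support of $\pi_0$,
$$\frac{e^{2u}}{2(e^u-1)^2}\le2,\qquad\frac{e^{2u}}{2(e^u-1)}=2+\frac{(e^u-2)^2}{2(e^u-1)}\le2+C\lambda^{-2}.$$
Hence $\int_0^aw_0e^{-r}dr\le(2+C\lambda^{-2})\min(e^a-1,1)$ for all $a>0$. The integral $\int_0^aw_1e^{-r}dr$ equals $e^a-1$ for $a\le\log2$, and $3-4e^{-a}$ for $a\ge\log2$. Consequently the bounded function $w=\frac23w_1+\frac13w_0$ satisfies
$$\int_0^aw(r)e^{-r}dr\le(\kappa+C\lambda^{-2})(1-e^{-a}),\qquad a>0.\tag{4.8}$$

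Let $\bar w$ be obtained by averaging $w$ over each $I_j$, and put $\bar w=0$ after $U$. On $\mathcal G'$ we have $dF=(1+O(h))e^{-r}dr$ on $[0,U]$. We claim that, on $\mathcal G'$,
$$\int_0^a\bar w\,dF\le(\kappa+C\lambda^{-2}+Ch)\,F(a),\qquad 0<a\le U.$$
For $a\ge\frac14$ this follows from (4.8) at the next point of the grid. For $a<\frac14$ it follows because $w(r)\le\frac43e^{2r}\le\kappa$ on $[0,\frac13]$.

By Lemma 2.1(ii), $\mathsf E[D(dr)\mid\beta]=q(r)\,dF(r)$ with $q$ nonincreasing, and $\int q\,dF\le n$. The level sets $\{q>\text{const}\}$ are intervals starting at 0. Integrating the last inequality over these sets gives
$$\mathsf E\Big[\int\bar w\,dD\,\Big|\,\beta\Big]\le(\kappa+C\lambda^{-2}+Ch)\,n\quad\text{on }\mathcal G'.$$
Off $\mathcal G'$ we use $\int\bar w\,dD\le Cn$. Since $\int_0^Uwy\le n^{-1}\int\bar w\,dD+Ch$, the bound (4.6) now follows from (4.5).

*Step 4: conclusion.* By (4.6) and $\mathsf P(\mathcal G)\ge1-h$, there is a number $x$ with $\kappa\lambda^2\le x\le\kappa\lambda^2+C(1+h\lambda^2)$ such that
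$$\mathsf E\Big[I_{\mathcal G}\Big(x-\int\ell\,d\pi\Big)\Big]\ge1.$$
Put $x_1=x+(1-\varrho)\log\lambda$ and $x_0=x-\varrho\log\lambda$. Both lie in $[\lambda^2,2x]$, and $\varrho x_1+(1-\varrho)x_0=x$.

Apply Lemma A.2 to the weights $\pi_1(I_j)$ with $Q=3$ and level $x_1$. Apply it also to the weights $\pi_0(I_j)$ with $Q=\lambda$ and level $x_0$. In both cases the result is
$$p\ge\frac{c\,\lambda^\varrho e^{-x}}{1+2hx}\int(x_i-\ell)_+\,d\pi_i,\qquad i=0,1.$$
Average these inequalities with weights $1-\varrho$ and $\varrho$, multiply by $I_{\mathcal G}$, and take expectations. This gives
$$\mathsf E[I_{\mathcal G}\,p]\ge c\,\lambda^\varrho e^{-x-2hx}.$$
Since $x\le C\lambda^2$ and $m\to\infty$ as $\varepsilon\to0$, the term $e^{-24m\lambda^2}$ in (4.4) is less than half of this bound for small $\varepsilon_0$. Theorem 4.1, and with it (1.3), is proved. ∎

## Appendix A. Two Gaussian estimates

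The change of variable in the first lemma is the one used by Temme [15].

**Lemma A.1.** *Let $1+d$ be gamma distributed with shape $a$ and mean 1. Put $\zeta=\operatorname{sign}(d)\sqrt{2a\phi(1+d)}$. Then*
$$0\le d-\frac\zeta{\sqrt a}\le\frac{\zeta^2}{2a}.$$
*The density of $\zeta$ is at least the standard Gaussian density multiplied by $\exp\big(-\frac1{12a}-\frac{|\zeta|}{2\sqrt a}\big)$.*

*Proof.* Put $z=\zeta/\sqrt a$. Comparing $\phi(1+d)$ with $d^2/2$ gives $z\le d$. Comparing $\phi(e^z)$ with $z^2/2$ gives $\log(1+d)\le z$, that is, $d\le z+z^2/2$. In particular $z/d\ge e^{-|z|/2}$. The density of $\zeta$ is
$$\frac{a^{a-1/2}e^{-a}}{\Gamma(a)}\,e^{-\zeta^2/2}\,\frac zd,$$
and Stirling's inequality completes the proof. ∎

**Lemma A.2.** *Let $G_1,\dots,G_m$ be the partial sums of independent, nondegenerate, centered Gaussian variables. For $b,h>0$ put*
$$v_j=\operatorname{Var}G_j,\qquad\ell_j=\frac{b^2e^{2jh}}{2v_j},\qquad p=\mathsf P\big(|G_j|>be^{jh}\text{ for some }j\big).$$
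*Let $(\pi^j)$ be a probability vector with $\pi^j\le Qh$, where $Q\ge1$. Then, for every $x\ge1$,*
$$p\ge\frac{c\sqrt x\,e^{-x}}{Q(1+hx)}\sum_j\pi^j(x-\ell_j)_+.$$

*Proof.* For an integer $k\ge0$ let $\mathcal J_k=\{j:k\le\ell_j<k+1\}$, and let $\Pi_k$ be its total weight. It suffices to show that
$$\Pi_k\le\frac{CQp\,(1+hk)\,e^k}{\sqrt{k+1}}.\tag{A.1}$$
Indeed, the lemma follows on multiplying (A.1) by $x-k$ and summing over $k\le x$.

For $k=0$, (A.1) holds because $p\ge c$ whenever $\mathcal J_0$ is nonempty. Let $k\ge1$ and $\mathcal J_k\neq\varnothing$. Starting from the smallest element of $\mathcal J_k$, select every $\lceil1/(hk)\rceil$-th element, and keep the first $k$ of them if there are more. Since $|\mathcal J_k|\ge\Pi_k/(Qh)$, the number $M$ of retained indices satisfies
$$M\ge\frac{k\,\Pi_k}{Q(1+hk)}.$$

Suppose that retained indices $i<j$ are $r$ places apart, so that $1\le r\le k$. Then $(j-i)h\ge r/k$, and
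$$\log\frac{v_j}{v_i}=2(j-i)h-\log\frac{\ell_j}{\ell_i}\ge\frac rk.$$
So the correlation $\rho=\sqrt{v_i/v_j}$ of $G_i$ and $G_j$ satisfies
$$\frac{1-\rho}{1+\rho}\ge\tanh\frac r{4k}\ge\frac r{5k}.$$

Put $a=\sqrt{2(k+1)}$ and $A_j=\{G_j>a\sqrt{v_j}\}$. For a retained index $j$, the event $A_j$ implies $|G_j|>be^{jh}$. Its probability is $\overline\Phi(a)\ge ce^{-k}/\sqrt k$, where $\overline\Phi$ is the Gaussian tail. Since $\overline\Phi(t)e^{t^2/2}$ is decreasing,
$$\mathsf P(A_i\cap A_j)\le\overline\Phi\Big(a\sqrt{\frac2{1+\rho}}\Big)\le\overline\Phi(a)\exp\Big(-\frac{a^2}2\,\frac{1-\rho}{1+\rho}\Big)\le\overline\Phi(a)\,e^{-r/5}.$$
Thus the number of retained events that occur has mean $M\overline\Phi(a)$ and second moment at most $CM\overline\Phi(a)$. The Cauchy–Schwarz inequality gives $p\ge cM\overline\Phi(a)$, which proves (A.1). ∎
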